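# Periodic Worst-Case Switching and Exact Inertia Limits in Aggregate Power Grid Models With Switching Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear aggregate frequency model of a power grid with any number of first-order turbines. The inertia and the net load switch among finitely many values, while the damping is fixed. Existing stability results for this multi-equilibrium model require slow switching, and we determine when that requirement can be dropped. Given the smallest inertia $M_-$, a compact uniformly globally asymptotically stable set exists under arbitrary switching exactly when the largest inertia is below a critical value $M^*$. We prove that, in every dimension, stability is lost at a finite $M^*$ through a periodic two-level signal that is symmetric under time reversal. This signal is a square wave if the model has order three, or if the grid is under primary control with turbine time constants within a factor of four. In those cases, $M^*$ is given by one determinant equation. Under primary control, we also show that $M^*=\infty$ if the first-swing nadir at inertia $M_-$ is less than twice the steady-state deviation, and we then obtain the sharp ultimate bound on the frequency. The main tool is a reflection principle for switched systems that are self-adjoint with respect to a Lorentzian form.

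---

When a protection scheme or an attacker disconnects an inverter-interfaced asset, the grid loses both its power and its virtual inertia. Abdelgalil et al. (2025) model such events by a switched affine system whose modes have distinct equilibria. Building on Baradaran and Teel (2020), they describe an $\Omega$-limit set that is practically stable under slow switching, and they prove an input-to-state bound under an average dwell-time condition. Shenoy et al. (2026) extend this approach to differential-algebraic models. These conditions are sufficient, and they leave open whether a given grid needs slow switching at all.

Some grids do. Kasis et al. (2023) show that inertia variations at one bus can destabilize a network. They also prove stability under a bound on the growth rate of the inertia, which excludes switching. Della Rossa et al. (2023) show that a switched affine system has a compact attractor under arbitrary switching when its linear part is stable.

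Stability of the linear part is an absolute stability problem, for which exact worst-case descriptions are available mainly in low order. For order two, see Boscain (2002). For order three, periodic and antiperiodic worst cases were studied by Pyatnitskii and Rapoport (1991), Rapoport (1993), and Chitour et al. (2015). From order four on, a periodic worst case need not exist (Morris, 2025). A grid with three different turbine time constants already has order four.

We show that the grid model has a symmetry that makes the problem tractable in every order. Our contributions, for the aggregate model with fixed damping, are the following.

*(i)* We prove a reflection principle that produces periodic worst cases for a class of switched systems of arbitrary order (Proposition 1). It shows that the grid loses stability through a periodic, two-level, time-symmetric signal (Theorem 1).

*(ii)* For any number of turbines under primary control with time constants within a factor of four, and for all third-order models, we prove that this signal is a square wave. This gives a necessary and sufficient stability test (Theorem 2).

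*(iii)* Under primary control, we relate the finiteness of $M^*$ to the overshoot of one step response. When the overshoot is below 100%, we find the sharp ultimate bound on the frequency (Theorem 3).

To our knowledge, (i) and (ii) are new in every order above three. Several ingredients are borrowed. Extremal norms go back to Barabanov (1988), and the averaging of norms to Asplund (1967). Our quadratic form is the mixed potential of Brayton and Moser (1964). Plischke and Wirth (2008) used symmetry with respect to a *definite* form to obtain periodic worst cases. Our argument is also inspired by the use of reflection positivity in Giuliani et al. (2009).

Section 1 collects notation, and Section 2 presents the model. Section 3 states and proves the results. Section 4 gives examples, and Section 5 concludes.

## 1. Preliminaries

We write $|x|$ for the Euclidean norm and $|x|_{\mathcal A}$ for the distance from $x$ to a set $\mathcal A$.

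A *Lorentzian form* on $\mathbb R^{n+1}$ is a symmetric bilinear form $\langle\cdot,\cdot\rangle$ with one positive and $n$ negative squares. We set $Q(x):=\langle x,x\rangle$ and call $x$ *timelike* if $Q(x)>0$. Adjoints and orthogonal complements refer to this form. We use two elementary facts.

- **(L1)** If $b$ is timelike, then $Q$ is negative definite on $b^\perp$.
- **(L2)** If $S$ is self-adjoint and invertible and $b\ne0$, then $\langle z,Sz\rangle$ is degenerate on $b^\perp$ if and only if $\langle b,S^{-1}b\rangle=0$.

**Definition 1.** Let $\mathcal M$ be a compact set of matrices, and consider $\dot x=A(t)x$ with measurable $A(t)\in\mathcal M$. The set $\mathcal M$ is *uniformly exponentially stable* (UES) if the forward transition matrices decay exponentially, uniformly over all signals. It is *marginally stable* if they are uniformly bounded but $\mathcal M$ is not UES.

The set $\mathcal M$ is UES if and only if, over some horizon, the supremum of the induced norms of its transition matrices is less than one. Hence UES persists under small perturbations. Transition matrices of $\operatorname{co}\mathcal M$ are limits of those generated by piecewise constant signals in $\mathcal M$.

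**Definition 2.** A compact set $\mathcal A$ is *uniformly globally asymptotically stable* (UGAS) under arbitrary switching if there is $\beta\in\mathcal{KL}$ such that $|x(t)|_{\mathcal A}\le\beta(|x(0)|_{\mathcal A},t)$ for all solutions and all piecewise constant switching signals.

## 2. Problem Formulation

### 2.1. Power Transmission System Model

Let $\omega$ be the common frequency deviation, and let the mode $q$ range over a finite set $\mathcal Q$. We consider

$$
M_q\dot\omega=-D\omega-\sum_{j=1}^n y_j-p_q-\tilde u,\qquad \dot y_j=-a_jy_j+k_j\omega. \tag{1}
$$

Here $M_q$ is the effective inertia, $D$ the net damping, $p_q$ the switching net load, and $\tilde u$ a bounded time-varying load. The state is continuous at switches.

**Assumption 1.** $M_q>0$, $D>0$, $k_j>0$, and $0\le a_1<\dots<a_n$.

This covers the aggregate model of Abdelgalil et al. (2025), with constant dispatch and mode-independent damping, in two cases.

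- *Primary control.* A generator with time constant $\tau_g$ and governor gain $\kappa_g$ contributes $a=1/\tau_g$ and $k=\kappa_g/\tau_g$. Generators with equal time constants are merged, since their normalized differences decay independently of the switching.
- *Secondary control.* If participation is proportional to the governor gains and the secondary loop is sufficiently slower than the turbines, the model has the form (1) with $a_1=0$. The Appendix gives the precise condition.

For $x=(\omega,y_1,\dots,y_n)$, define the linear functionals

$$v(x):=D\omega+\sum_j y_j,\qquad e_j(x):=\omega-\frac{a_j}{k_j}y_j .$$

The linear part of (1) at inertia $M$ is

$$A_Mx=\big(-v(x)/M,\ k_1e_1(x),\dots,k_ne_n(x)\big).$$

Each $A_M$ is Hurwitz, by LaSalle's principle applied to $M\omega^2+\sum y_j^2/k_j$.

### 2.2. The Critical Inertia

Let $M_-$ and $M_+$ be the smallest and largest of the $M_q$. Since $A_\mu$ is affine in $1/\mu$, the set $\mathcal M(M):=\{A_\mu:M_-\le\mu\le M\}$ is a segment. Define

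$$M^*:=\sup\{M\ge M_-:\ \mathcal M(M)\text{ is UES}\}.$$

Because UES is an open property, $M^*\in(M_-,\infty]$, and $\mathcal M(M)$ is UES exactly when $M<M^*$. Our goal is to determine $M^*$ and the signal that attains it.

### 2.3. Lorentzian Structure

Let $b:=(1,0,\dots,0)$ and

$$\langle x,\tilde x\rangle:=\omega(\tilde x)v(x)+\sum_j y_j(\tilde x)e_j(x). \tag{2}$$

Expanding shows that this form is symmetric, that $\langle b,x\rangle=v(x)$, and that

$$Q=2\omega v-\mathcal P,\qquad \mathcal P:=D\omega^2+\sum_j\frac{a_j}{k_j}y_j^2 . \tag{3}$$

Thus $Q(b)=D>0$, and $Q$ is negative definite on $b^\perp=\{v=0\}$. The form is therefore Lorentzian. It does not depend on $M$, and

$$B_M(x,\tilde x):=\langle x,A_M\tilde x\rangle=\sum_jk_je_j(x)e_j(\tilde x)-\frac{v(x)v(\tilde x)}{M}. \tag{4}$$

Hence every $A_M$ is self-adjoint, and $B_M$ is positive definite on $b^\perp$. We also record that

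$$v(A_M^{-1}x)=-M\omega(x),\qquad \frac{d}{dt}\big(\mathrm e^{a_jt}e_j\big)=\mathrm e^{a_jt}\dot\omega\ \ \text{along solutions}. \tag{5}$$

Let $A_\infty:=\lim_{M\to\infty}A_M$, so that $A_Mx=A_\infty x-b\,v(x)/M$.

**Lemma 1.** *Along a nonzero solution of $\dot x=A_{M(t)}x$ with measurable $M(t)\ge M_-$, the zeros of $v$ are isolated. Two distinct matrices $A_M$ have no common nontrivial invariant subspace.*

**Proof:** The Laplace transform of $v(\mathrm e^{A_\infty t}x)$ is

$$\frac{\omega}{s}\Big(D+\sum_j\frac{k_j}{s+a_j}\Big)+\sum_j\frac{y_j}{s+a_j}.$$

If it vanishes identically, its behavior at $s=0$ gives $\omega=0$, and then $y=0$. Thus $v$ is an observable output for $A_\infty$. By self-adjointness, $(A_\infty,b)$ is controllable.

Near any time $t'$, the analytic function $v(\mathrm e^{A_\infty(t-t')}x(t'))$ therefore has a leading term $C(t-t')^i$ with $C\neq0$. Variation of constants and Gronwall's inequality give $v(x(t))=C(t-t')^i+O(|t-t'|^{i+1})$. So the zeros are isolated.

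A common invariant subspace is invariant under $A_\infty$ and under $x\mapsto b\,v(x)$. Either it lies in $\{v=0\}$ and is zero, or it contains $b$ and is the whole space. ∎

## 3. Main Results

### 3.1. Periodicity of the Worst Case

**Theorem 1.** *Let Assumption 1 hold.*

*(a) System (1) with $\tilde u=0$ has a compact set that is UGAS under arbitrary switching if and only if $M_+<M^*$. In that case there are a compact set $\mathcal A$ and constants $C_i>0$ such that, for every switching signal and every bounded $\tilde u$,*

$$|x(t)|_{\mathcal A}\le C_1\mathrm e^{-C_2t}|x(0)|_{\mathcal A}+C_3|\tilde u|_\infty .$$

*(b) If $M^*<\infty$, there are $L>0$ and an even, $2L$-periodic, piecewise constant signal $M:\mathbb R\to\{M_-,M^*\}$ for which $\dot x=A_{M(t)}x$ has a nonzero $2L$-periodic solution. Along it, $M(t)=M_-$ when $\dot\omega(t)\dot\omega(-t)>0$, and $M(t)=M^*$ when $\dot\omega(t)\dot\omega(-t)<0$.*

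Part (a) is the reduction of Della Rossa et al. (2023), with an elementary converse. The substance is part (b), which follows from a statement that is not specific to power grids.

**Proposition 1 (Reflection principle).** *Let $\mathcal M$ be a marginally stable, compact, convex set of invertible matrices that are self-adjoint for a Lorentzian form. Suppose there is a vector $c$ such that $Ac$ is timelike for all $A\in\mathcal M$. Then there exist:*

- *a norm $N$, nonincreasing along all solutions, with $|\langle u,\tilde u\rangle|\le N(u)N(\tilde u)$ for all vectors $u,\tilde u$;*
- *a number $L>0$, an even $2L$-periodic signal $A(t)\in\mathcal M$, and a $2L$-periodic solution $x$.*

*With $\lambda(t):=x(-t)$ and $d:=x-\lambda$, they satisfy*

$$N(x)\equiv1,\qquad\langle x,\lambda\rangle\equiv-1,\qquad d\neq0\ \text{ and }\ Q(d)\ge0\ \text{ on }(0,L). \tag{6}$$

**Proof:** *Step 1: a self-dual norm.* For a norm $N$, let $N^\circ(u):=\max\{\langle u,\tilde u\rangle:N(\tilde u)\le1\}$. The adjoint of a transition matrix is the transition matrix of the time-reversed signal. Hence, if $N$ is nonincreasing along solutions, so is $N^\circ$.

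Let $N_0(u):=C\sup_W|Wu|$, where $W$ ranges over all transition matrices and $C$ is so large that $N_0^\circ\le N_0$. Define $N_{i+1}^2:=\frac12\big(N_i^2+(N_i^\circ)^2\big)$. By the Cauchy–Schwarz inequality,

$$|\langle u,\tilde u\rangle|\le\tfrac12\big(N_i(u)N_i^\circ(\tilde u)+N_i^\circ(u)N_i(\tilde u)\big)\le N_{i+1}(u)N_{i+1}(\tilde u).$$

Induction gives $N_0^\circ\le N_{i+1}^\circ\le N_{i+1}\le N_i$. So $N_i$ converges locally uniformly to a norm $N$ that is nonincreasing along solutions. Passing to the limit in the recursion gives $N=N^\circ$.

*Step 2: an extremal pair.* Since $\mathcal M$ is not UES, the $N$-norms of the transition matrices over $[-i,i]$ have supremum one. Since $N=N^\circ$, we can choose a signal and solutions of

$$\dot x=A(t)x,\qquad\dot\lambda=-A(t)\lambda \tag{7}$$

with $N(x(-i))=N(\lambda(i))=1$ and $\langle x(i),\lambda(i)\rangle\le-1+1/i$. The pairing is constant in time, and $N(x),N(\lambda)\le1$ on $[-i,i]$.

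Let $i\to\infty$, using the Arzelà–Ascoli theorem and weak-* compactness of the signals. We obtain a solution of (7) on $\mathbb R$ with $\langle x,\lambda\rangle=-1$ and $N(x)=N(\lambda)=1$. For $d:=x-\lambda$,

$$Q(d)=Q(x)+Q(\lambda)+2\ge0 .$$

*Step 3: $d$ vanishes somewhere on every half-line.* Put $g:=x+\lambda$, so that $\dot g=Ad$ and $\dot d=Ag$. By (L1) and compactness, there is $\varepsilon>0$ with $|\langle Ac,u\rangle|\ge\varepsilon|u|$ whenever $A\in\mathcal M$ and $Q(u)\ge0$.

Suppose $d\ne0$ on a half-line. By connectedness, $\langle Ac,d(t)\rangle$ has one sign for all $A\in\mathcal M$ and all $t$ in the half-line. Since $\frac{d}{dt}\langle c,g\rangle=\langle A(t)c,d\rangle$ and $g$ is bounded, $|d|$ is integrable there. As $d$ is Lipschitz, $d\to0$, and hence $\dot g\to0$. Then

$$d(t+1)-d(t)=\Big(\int_t^{t+1}A\Big)g(t)+o(1).$$

The averaged matrix lies in $\mathcal M$, so its inverse is uniformly bounded, and $g\to0$. This contradicts $N(x)=1$.

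*Step 4: reflection.* The function $d$ is not identically zero, since otherwise $Ag=0$ and $x=0$. By Step 3, the open set $\{d\ne0\}$ has a bounded component, which we translate to $(0,L)$. Thus $x=\lambda$ at $0$ and at $L$.

For $t\in[0,L]$, redefine $x(-t):=\lambda(t)$ and $A(-t):=A(t)$. By (7), this is a solution on $[-L,L]$ with $x(-L)=x(L)$. Its periodic extension satisfies (6). ∎

**Proof of Theorem 1:** (a) If $M_+<M^*$, let $\mathcal A$ be the closure of the set reachable from the origin with $\tilde u=0$. By UES it is compact, and it is forward invariant. The bound follows by comparing a solution with the one that has the same switching signal, has $\tilde u=0$, and starts at a nearest point of $\mathcal A$.

Conversely, let a compact set $\mathcal A$ be UGAS. Under a common signal, the solutions from the origin and from a point of norm $R$ differ at time $t$ by at most $\operatorname{diam}\mathcal A+2\beta(R+|0|_{\mathcal A},t)$. This is at most $R/2$ if first $R$ and then $t$ is chosen large. So $\mathcal M(M_+)$ is UES.

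(b) For $M<M^*$, take the norm $\sup_W|Wx|$ over the transition matrices of $\mathcal M(M)$, rescaled to have maximum one on the unit sphere. As $M\uparrow M^*$, a subsequence converges to a nonzero seminorm that is nonincreasing for $\mathcal M(M^*)$. Its kernel is invariant, so it is a norm by Lemma 1. Thus $\mathcal M(M^*)$ is marginally stable.

The vector $c:=A_M^{-1}b/M$ satisfies $e_j(c)=0$ and $v(c)=-1$. So $A_\mu c=b/\mu$ is timelike for every $\mu$, and Proposition 1 applies. From now on, write $v(t):=v(x(t))$ and $w(t):=v(\lambda(t))=v(-t)$.

For $\mu\in[M_-,M^*]$ and $s\ge0$, we have $\langle\lambda(t),\mathrm e^{A_\mu s}x(t)\rangle\ge-1$, with equality at $s=0$. Also, $s\mapsto\langle\lambda(t),x(s)\rangle$ is minimal at $s=t$. Differentiating both gives, for almost every $t$,

$$B_\mu(x,\lambda)\ge0=B_{M(t)}(x,\lambda). \tag{8}$$

By (4), $M(t)=M_-$ where $vw>0$, and $M(t)=M^*$ where $vw<0$. By Lemma 1, $vw$ has finitely many zeros per period. So $M$ is piecewise constant, and (8) holds for all $t$ by continuity. Finally, $\dot\omega=-v/M$ gives the stated switching rule. ∎

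### 3.2. The Exact Threshold

**Theorem 2.** *Let Assumption 1 hold, and suppose that either*

*(i) $0<a_n\le4a_1$, with $n$ arbitrary, or*

*(ii) $n=2$.*

*Then, with the convention $\min\emptyset=\infty$,*

$$M^*=\min\Big\{M>M_-:\ \det\big(I+\mathrm e^{A_{M_-}\ell}\,\mathrm e^{A_MT}\big)=0\ \text{ for some }\ell,T>0\Big\}. \tag{9}$$

*If $M^*<\infty$, the signal in Theorem 1(b) can be taken to be a square wave of period $L=\ell+T$, with $x(t+L)=-x(t)$.*

**Remark 1.** Condition (i) means primary control with turbine time constants within a factor of four, for example between 3 s and 12 s. The number of generators, their gains and the damping are unrestricted. Formula (9) replaces a search over all switching signals by a search over two durations.

**Remark 2.** The worst case does not rely on fast switching. If $M_+=M^*$, no dwell-time constraint of length at most $\min(\ell,T)$ restores stability.

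If $M<M^*$, UES excludes the eigenvalue $-1$ in (9). We may therefore assume $M^*<\infty$ and work with the solution constructed above.

By (6) and (L1), $v(d)\neq0$ on $(0,L)$. Replacing $x$ by $-x$ if necessary, we have

$$v>w,\qquad\omega(d)\ge0,\qquad y_j(d)>0\quad\text{on }(0,L). \tag{10}$$

The second inequality follows from (3). For the third, $\rho:=y_j(d)$ vanishes at $0$ and $L$, and (7) gives

$$-\ddot\rho+a_j^2\rho=k_j\big((v-w)/M+a_j\omega(d)\big)>0.$$

The maximum principle then gives $\rho>0$.

The solution $\hat x(t):=-x(t+L)$ has all the same properties, with $\hat d(t)=d(L-t)$ and $\hat v(t)=-w(L-t)$. We refer to this as *exchanging the endpoints*.

We first count the switches. The next lemma is the only step that needs the factor four or the restriction $n=2$.

**Lemma 2.** *There are $0<s_1<s_2<L$ such that $v\le0$ on $[0,s_1]$, $v\ge0$ on $[s_1,L]$, $w\le0$ on $[0,s_2]$, and $w\ge0$ on $[s_2,L]$.*

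**Proof:** At $0$ and $L$ we have $x=\lambda$. There $v\ne0$, since otherwise (4) and (8) would give $A_Mx=0$. The function $\omega(d)\ge0$ vanishes at both endpoints and has derivative $-(v+w)/M$. Hence

$$v(0)=w(0)<0<v(L)=w(L).$$

*Case (i).* Put $K_j:=k_j/a_j$, $K:=D+\sum K_j$, $\alpha_j:=a_j/a_1\in[1,4]$, and $\|\xi\|^2:=\sum K_j\xi_j^2$. Direct calculation gives

$$v=K\omega-\sum_jK_je_j,\qquad Q=K\omega^2-\|e\|^2 .$$

The periodic function $E:=\sum y_j^2/k_j$ satisfies $\dot E=Q-\mathcal P$. At its maximum, $a_1E\le\mathcal P=Q\le1$. So $a_1E\le1$ on the whole orbit.

Let $v(t)=0$ for some $t\in(0,L)$. Then $\dot v(t)=\sum k_je_j$. Suppose this is nonpositive. At time $t$, write $\omega,e_j$ for the values on $x$, and set

$$\gamma_j:=-y_j(\lambda)/K_j,\qquad R:=\sqrt{1+K\omega^2}.$$

Then $e_j(\lambda)=\omega(\lambda)+\gamma_j$, and the following hold:

- $\|e\|\le R$, because $Q(x)\ge-1$;
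- $\sum K_j\gamma_j^2/\alpha_j\le1$, by the bound on $E$;
- $\sum K_je_j(\omega+\gamma_j)=R^2$, because $v=0$ and $\langle x,\lambda\rangle=-1$;
- $\sum K_j\alpha_je_j(\omega+\gamma_j)=a_1^{-1}\omega(d)\sum k_je_j\le0$, by (8) and (10).

Let $\chi_j:=1-\alpha_j/3$. For $\alpha_j\in[1,4]$ we have $\chi_j^2\le\alpha_j\chi_j^2\le4/9$. Therefore

$$R^2\le\sum_jK_j\chi_je_j(\omega+\gamma_j)\le\tfrac23R\big(\sqrt K|\omega|+1\big)\le\tfrac{2\sqrt2}{3}R^2,$$

which is impossible.

So $\dot v>0$ at every zero of $v$ in $(0,L)$, and there is exactly one such zero $s_1$. Exchanging the endpoints shows that $w$ has exactly one zero $s_2$. Since $v>w$, we have $s_1<s_2$.

*Case (ii).* We use the following result (Chitour et al., 2015, Corollary 5 of the arXiv version). Consider a pair of $3\times3$ Hurwitz matrices $\{A,A+bc^\top\}$ with $(A,b)$ and $(A^\top,c)$ controllable and with largest Lyapunov exponent zero. Then every nonzero periodic trajectory is bang-bang with two or four arcs. The hypotheses hold here by the proofs of Lemma 1 and Theorem 1.

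Our solution has least period $2L$, because a smaller period $L'$ would give $d(L'/2)=0$. On $(0,L)$, the point $(v,w)$ moves within the half-plane $v>w$ from the quadrant $v,w\le0$ to the quadrant $v,w\ge0$. These quadrants are disjoint in that half-plane, so $(0,L)$ contains an arc with inertia $M^*$.

The signal is even and equals $M_-$ near $0$ and $L$. The bound of four arcs therefore leaves exactly one such arc $(s_1,s_2)$, and the signs follow. ∎

A period thus consists of four arcs. Two have inertia $M^*$ and length $T:=s_2-s_1$. The other two have inertia $M_-$ and lengths $\ell_1:=2s_1$ and $\ell_2:=2(L-s_2)$. It remains to prove $\ell_1=\ell_2$. For this we need a property of a single mode.

**Lemma 3.** *Fix $A=A_M$, and let $u_t:=(I-\mathrm e^{At})^{-1}\mathrm e^{At}b$. Then $v(u_t)>0$ for small $t>0$. Let $t_0=t_0(M)\in(0,\infty]$ be its first zero.*

*(a) For $0<t<t_0$ and $0\ne z\in b^\perp$, we have $\langle z,\mathrm e^{-At}z\rangle<Q(z)<\langle z,\mathrm e^{At}z\rangle$.*

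*(b) If $t_0<\infty$, there are numbers $\epsilon_j>0$ such that*

$$\sum_j\epsilon_j\,y_j\big(\mathrm e^{At_0}\xi-\xi\big)=v\big(\mathrm e^{At_0}\xi\big)\quad\text{for all }\xi. \tag{11}$$

**Proof:** The solution $\xi_t(s):=\mathrm e^{As}(u_t+b)$, $0\le s\le t$, runs from $u_t+b$ to $u_t$. As $t\to0$, $t\xi_t\to-A^{-1}b$ uniformly. By (5), $v(\xi_t)>0$ on $[0,t]$ for small $t$.

(a) Both inequalities hold for small $t$, because $B_M$ is positive definite on $b^\perp$. By (L2), the forms defined by $\mathrm e^{-At}-I$ and $I-\mathrm e^{At}$ degenerate on $b^\perp$ only when $v(u_t)=0$ and $D+v(u_t)=0$, respectively. Neither happens before $t_0$.

(b) Suppose $v(\xi_t)\ge0$ on $[0,t]$. Then $\omega$ strictly decreases along $\xi_t$, and by (5) so does $\mathrm e^{a_js}e_j$. Since $y_j$ has equal endpoint values, $e_j$ has zero integral. It therefore changes sign exactly once, from positive to negative. Hence $e_j(u_t)<0$, and both $y_j$ and $\omega$ are minimal at $s=t$. In particular, $v(\xi_t)\ge v(u_t)$ on $[0,t]$.

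It follows that the set of $t\in(0,t_0)$ with $\min_s v(\xi_t(s))>0$ is nonempty, open and relatively closed. By continuity, $v(\xi_{t_0})\ge0$, and so $\epsilon_j:=-e_j(u_{t_0})>0$.

By self-adjointness, $\langle u_{t_0},\xi-\mathrm e^{At_0}\xi\rangle=\langle b,\mathrm e^{At_0}\xi\rangle$. By (2) and $v(u_{t_0})=0$, this is (11). ∎

**Proof of Theorem 2:** Write $Y(t):=\mathrm e^{A_{M_-}t}$ and $X(t):=\mathrm e^{A_{M^*}t}$. Define $z_1:=x(s_1)$ and $z_2:=-\lambda(s_2)$. Both lie in $b^\perp$, and exchanging the endpoints swaps $(z_1,\ell_1)$ with $(z_2,\ell_2)$. Following $x$ and $\lambda$ along the arcs gives

$$X(T)z_1=-Y(-\ell_2)z_2,\qquad X(T)z_2=-Y(-\ell_1)z_1,\qquad\langle z_2,X(T)z_1\rangle=1. \tag{12}$$

By Lemma 2, $\omega$ strictly increases on $[-s_2,s_1]$ and strictly decreases on $[s_1,2L-s_2]$. So it attains its global maximum at $z_1$. If $a_j>0$, then $a_jy_j/k_j$ is a weighted average of past values of $\omega$. If $a_j=0$, then $\omega$ has mean zero. In both cases $e_j(z_1)>0$, and likewise $e_j(z_2)>0$.

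*Step 1: $\ell_1,\ell_2<t_0(M_-)$.* On $[-s_1,s_1]$, (5) shows that $\dot y_j=k_je_j$ vanishes at most once and can change sign only from negative to positive. By (10), $y_j(-s_1)<y_j(s_1)$. Hence $y_j(t)<y_j(s_1)$ for all $t\in[-s_1,s_1)$.

If $t_0\le\ell_1$, take $\xi=x(s_1-t_0)$ in (11). The left side is positive and the right side is zero, a contradiction. Exchanging the endpoints treats $\ell_2$.

*Step 2: $T<t_0(M^*)$.* For $0\le s\le T$, let

$$\sigma(s):=X(s)(z_1+z_2)=x(s_1+s)-\lambda(s_2-s).$$

By Lemma 2, $\omega(\sigma)$ strictly decreases. By (10),

$$y_j(\sigma(0))+y_j(\sigma(T))=y_j(d(s_1))+y_j(d(s_2))>0. \tag{13}$$

We claim that $\omega(\sigma(T))>0$. Suppose not. If $a_j=0$, then $e_j(\sigma(T))\le0$. Let $a_j>0$. If $e_j(\sigma(T))\ge0$, then $y_j(\sigma)$ is increasing by (5), so $y_j(\sigma(T))>0$ by (13). The definition of $e_j$ then gives $e_j(\sigma(T))<0$, a contradiction. Thus $e_j(\sigma(T))<0$ whenever $a_j>0$, and in particular for $j=n$.

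Put $g_i:=X(T/2)z_i$ and $B:=B_{M^*}$. By self-adjointness and (4),

$$B(g_i,g_1+g_2)=\sum_jk_je_j(z_i)e_j(\sigma(T))<0,\qquad i=1,2.$$

The vectors $g_1$ and $-g_2$ are the values of $x$ and $\lambda$ at the middle of the arc, so $B(g_1,g_2)=0$ by (8). Hence $B$ is negative definite on a plane. This is impossible, because $B$ is positive definite on the hyperplane $b^\perp$. The claim follows.

Now suppose $t_0:=t_0(M^*)\le T$, and let $s_\pm:=(T\pm t_0)/2$. Apply (11) with $\xi=A_{M^*}^{-1}\sigma(s_-)$. By (5),

$$\sum_j\epsilon_j\int_{s_-}^{s_+}y_j(\sigma(s))\,ds=-M^*\omega(\sigma(s_+))<0.$$

The interval is symmetric about $T/2$, so each integral equals $\int_{s_-}^{s_+}y_j(d(s_1+s))\,ds$. This is positive by (10), a contradiction.

*Step 3: $\ell_2<2\ell_1$ and $\ell_1<2\ell_2$.* The form $B_{M_-}(z,Y(-t)z)$ on $b^\perp$ is positive definite at $t=0$. By (8), it vanishes at $z=z_1$ when $t=\ell_1$. So it degenerates at some $t_1\le\ell_1$. By (L2) and (5), $\omega(Y(t_1)b)=0$. Then (3) gives

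$$v(Y(2t_1)b)=Q(Y(t_1)b)\le0 .$$

Since $v(b)>0$, there is $t_2\in(0,2\ell_1]$ with $z:=Y(t_2)b\in b^\perp$. For this vector, $\langle z,Y(-t_2)z\rangle=0>Q(z)$. Lemma 3(a) forces $t_2\ge t_0(M_-)$, and Step 1 gives $\ell_2<2\ell_1$. Exchanging the endpoints gives the other inequality.

*Step 4: $\ell_1=\ell_2$.* By Step 3, each vector $Y(-\ell_i/2)z_m$, with $i,m\in\{1,2\}$, lies on the orbit up to sign. It has $N$-norm one, so $\langle z_m,Y(-\ell_i)z_m\rangle\ge-1$. For $\Delta:=z_1-z_2\in b^\perp$, this yields

$$\frac12\sum_{i=1}^2\langle\Delta,Y(-\ell_i)\Delta\rangle\ \ge\ -2-\sum_{i=1}^2\langle z_1,Y(-\ell_i)z_2\rangle\ =\ \langle\Delta,X(T)\Delta\rangle,$$

where the equality follows from (12).

If $\Delta\ne0$, Steps 1 and 2 and Lemma 3(a) make the left side smaller than $Q(\Delta)$ and the right side larger. Hence $z_1=z_2$. Since $A_{M_-}$ is Hurwitz, (12) now gives $\ell_1=\ell_2=:\ell$ and $Y(\ell)X(T)z_1=-z_1$. This proves (9) and the antiperiodicity. ∎

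### 3.3. Arbitrarily Large Inertia

We now suppose that only $M_-$ is known, and we bound the frequency excursions caused by the switching equilibria.

Let $a_1>0$ and $K:=D+\sum k_j/a_j$. Let $S(t)$ be the frequency response from rest to a unit load decrease at constant inertia $M_-$, so that $S(\infty)=1/K$. Let $t_N\in(0,\infty]$ be the first zero of $\dot S$. The first-swing overshoot is

$$r:=KS(t_N)-1 .$$

It is nonnegative, because $S$ increases up to $t_N$, where $1=v\le KS(t_N)$.

**Theorem 3.** *Let Assumption 1 hold with $a_1>0$. If $r>1$, then $M^*<\infty$. If $r<1$, then $M^*=\infty$, and every solution of (1) with $|p_q+\tilde u|\le P$ satisfies*

$$\limsup_{t\to\infty}|\omega(t)|\le\frac{1+r}{1-r}\cdot\frac PK . \tag{14}$$

*No smaller constant is valid for all finite mode sets with smallest inertia $M_-$.*

**Remark 3.** The upper bound is in the spirit of the 3/2 theorem for delay equations (Yorke, 1970). The lower bound uses the mechanism of Kasis et al. (2023), in which a large inertia holds the frequency and is then removed.

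**Proof of Theorem 3:** Let $r<1$. First consider a nonzero bounded solution on $\mathbb R$, with measurable inertia $M_-\le M(t)\le\bar M$ and total load bounded by $P$. Put

$$\bar\omega:=\sup|\omega|,\qquad\eta:=\bar\omega-\omega\ge0,\qquad F:=K\bar\omega+P,$$

and define the order-preserving operator

$$\mathcal L\eta(t):=D\eta(t)+\sum_jk_j\int_0^\infty\mathrm e^{-a_js}\eta(t-s)\,ds .$$

Boundedness gives $v=\mathcal L\omega$, and therefore

$$\dot\eta\le(F-\mathcal L\eta)/M\le(F-\mathcal L\eta)^+/M_- .$$

Let $\psi(t):=FS(\min(t,t_N))$ for $t\ge0$, and $\psi(t):=0$ for $t<0$. This function is nondecreasing and satisfies $\dot\psi=(F-\mathcal L\psi)^+/M_-$ for $t>0$. Its supremum is $\bar\psi=(1+r)F/K$.

Suppose $\delta:=\eta(t^*)-\bar\psi>0$ for some $t^*$. Consider the closed set

$$\Theta:=\{\theta:\ \eta(t)\ge\psi(t-\theta)\text{ for all }t\le t^*\},$$

which contains $t^*$.

If $\Theta$ is unbounded below, then $\eta\ge\bar\psi\ge F/K$ on $(-\infty,t^*]$. So $\eta$ is nonincreasing there, which gives $\dot\eta\le-K\delta/\bar M$. This contradicts boundedness.

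Otherwise, let $\theta:=\min\Theta$. Since $\mathcal L$ preserves order, $\eta(t)-\psi(t-\theta)$ is nonincreasing on $[\theta,t^*]$. It is therefore at least $\delta$ on that interval. By continuity, a slightly smaller $\theta$ also lies in $\Theta$, again a contradiction.

Thus $\eta\le\bar\psi$, that is, $-\omega\le r\bar\omega+(1+r)P/K$. Applying this also to $-x$ gives

$$(1-r)\bar\omega\le(1+r)P/K .$$

For $P=0$, this excludes nonzero periodic solutions, so $M^*=\infty$ by Theorem 1(b). All solutions of (1) are then bounded in forward time. Limits of their time translates are bounded solutions on $\mathbb R$ of the kind just considered, which proves (14).

For the converse statements, alternate a mode $(M_+,0)$, held for a time $s$, with modes $(M_-,\pm P)$, held for a time $t$. As $M_+\to\infty$ and then $s\to\infty$, the first flow converges to the projection $x\mapsto\omega\cdot(1,k_1/a_1,\dots,k_n/a_n)$. The second flow then changes the frequency according to

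$$\omega\mapsto-r_t\,\omega\mp(1+r_t)P/K,\qquad r_t:=KS(t)-1 .$$

The linear part of the composition has rank at most one, with eigenvalue $-r_t$. Let $t\to t_N$, so that $r_t\to r$. If $r>1$, the cycle is unstable for some finite $M_+$. If $r<1$, alternating the sign of the load gives periodic solutions whose amplitudes approach the right side of (14). ∎

## 4. Examples and the IEEE 39-Bus System

**A single turbine class.** For $n=1$, (8) gives $e_1(x(s_2))=0$. So the arc with inertia $M^*$ runs from $v=0$ to $e_1=0$, and the arc with inertia $M_-$ runs from $e_1=0$ to $v=0$.

Suppose both modes are underdamped, with eigenvalues $-\sigma_-\pm i\Omega_-$ and $-\sigma_*\pm i\Omega_*$. For each mode, let $\vartheta:=\arctan((a_1-\sigma)/\Omega)$. Since $\det(x,A_Mx)$ decays as $\mathrm e^{-2\sigma t}$ along an arc, we obtain

$$\ell=\frac{\pi/2+\vartheta_-}{\Omega_-},\qquad T=\frac{\pi/2-\vartheta_*}{\Omega_*},\qquad\frac{M^*}{M_-}=\mathrm e^{2(\sigma_-\ell+\sigma_*T)} .$$

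Take $M_-=10$, $D=1$, governor gain 20 and time constant 8 s. Then $r\approx2.8$, $M^*\approx50$, $\ell\approx3.2$ s and $T\approx6.1$ s.

**The aggregate 39-bus model.** Abdelgalil et al. (2025) use ten generators with $\tau_g=2$ and $\kappa_g=20$. Their secondary controller has time constant 10, gain $-0.1$, and equal participation. The Appendix gives

$$n=2,\qquad(a_1,a_2)=(0,\,0.6),\qquad(k_1,k_2)=(16.675,\,83.325).$$

If the damping is held fixed, Theorem 2(ii) applies, and (9) involves only $3\times3$ matrices.

## 5. Conclusion

For the aggregate model with fixed damping, stability under arbitrary switching is lost through a periodic, time-symmetric signal, whatever the number of turbines. Under the conditions of Theorem 2, that signal is a square wave, and (9) decides exactly whether slow switching is needed.

We have not proved the square-wave property for $n\ge3$ when the time constants are more widely spread or secondary control is present. Only Lemma 2 is missing in those cases. Mode-dependent damping, multi-area networks and the exact minimum dwell time for $M_+>M^*$ are also not treated here.

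## 6. Appendix

In deviations from the dispatch, the secondary loop of Abdelgalil et al. (2025) is

$$\tau_g\dot P_g=-P_g+\zeta_gz-\kappa_g\omega,\qquad\tau_z\dot z=-z+\beta\omega+\sum_gP_g,\qquad\beta<0 .$$

Let $\kappa:=\sum\kappa_g$, and assume

$$\zeta_g=\kappa_g/\kappa,\qquad\tau_z\ge(1+|\beta|/\kappa)\max_g\tau_g .$$

Put $H(s):=\sum_g\zeta_g/(1+\tau_gs)$ and $Z(s):=1+\tau_zs$. The transfer function from $\omega$ to $-\sum P_g$ is

$$\frac{H\,(\kappa Z+|\beta|)}{Z-H}.$$

Suppose there are $\nu$ distinct time constants. The poles of $H$ cut the real line into $\nu+1$ intervals, and $Z-H$ increases from $-\infty$ to $+\infty$ on each. One of its zeros is $s=0$. The other $\nu$ lie to the left of $-1/\max\tau_g$, where $Z<-|\beta|/\kappa$. At every zero, the residue

$$\frac{Z(\kappa Z+|\beta|)}{\tau_z-H'}$$

is therefore positive.

After generators with equal time constants are merged, the loop has dimension $\nu+1$. It is thus a minimal realization of $\sum_jk_j/(s+a_j)$, with $k_j>0$ and $a_1=0$. A mode-independent change of coordinates gives (1).
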